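# Replay-GRPO: Square-Root Many Rounds Are Necessary and Sufficient for Federated Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Group Relative Policy Optimization (GRPO) seeks the accuracy of centralized reinforcement learning in few communication rounds. We determine how many rounds this takes, up to logarithmic factors, for policies with bounded score and messages of polynomial size. (i) A centralized run of $T$ GRPO steps can be reproduced *exactly in distribution* in $O(\sqrt T)$ expected rounds, for arbitrarily heterogeneous clients. (ii) A policy with gradient norm at most $\epsilon$ can be found in $O(1/\epsilon)$ rounds under differential privacy. Earlier federated policy gradient methods use order $\epsilon^{-2}$ rounds. (iii) Both bounds are optimal among *all* protocols, even when each client knows its verifier completely and has unlimited computation. Supervised fine-tuning needs one round in the same model. (iv) If only smoothness is assumed, every protocol needs $\tilde\Omega(\epsilon^{-2})$ rounds. The saving therefore comes from the structure of reinforcement learning.

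## 1 Introduction

GRPO (Shao et al., 2024) trains a language model by sampling responses, scoring them with a verifier, and reinforcing the better ones. When prompts and verifiers belong to separate institutions, this loop must run across a network. Guo et al. (2026) proposed Fed-GRPO for that setting. They argue that the problem differs in kind from supervised federated learning (FL), and their experiments come close to centralized accuracy in twelve rounds.

Their work raises two questions. First, **can a federation match centralized GRPO with far fewer rounds than gradient steps?** Their theorem needs order $\epsilon^{-4}$ rounds for gradient norm $\epsilon$ and leaves two error floors. The best bounds we know for heterogeneous federated policy gradient are of order $\epsilon^{-2}$ (Wang et al., 2024; Yue et al., 2024). Second, **is reinforcement learning inherently harder to federate?** In supervised learning, rounds are only a means of saving bandwidth or protecting data, since one upload of the samples reproduces any centralized run. An inherent obstacle must persist when clients may upload their samples.

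We answer both questions. Our contributions are: i) Replay-GRPO, which reproduces centralized GRPO in a number of rounds proportional to the square root of the training length (Theorem 1). ii) A differentially private protocol that reaches stationarity in $O(1/\epsilon)$ rounds with no error floor (Theorem 2). iii) Matching lower bounds against arbitrary protocols, which separate federated reinforcement learning from supervised FL (Theorem 3). iv) A lower bound showing that, under smoothness alone, local training cannot improve on the round complexity of gradient descent by more than logarithmic factors (Theorem 4).

## 2 Preliminary

### 2.1 Group Relative Policy Optimization

Prompts $q$ and responses $o$ come from finite sets. The policy family $\pi_\theta(o\mid q)>0$, with $\theta\in\mathbb R^d$, and the initial point $\theta_0$ are public. Client $k\in[K]$ has a prompt distribution $\mathcal D_k$ and a verifier $r_k(q,o)\in\{0,1\}$. The accuracy of a policy is

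$$J(\pi)=\frac1K\sum_{k=1}^K J_k(\pi),\qquad J_k(\pi)=\mathbb E_{q\sim\mathcal D_k}\mathbb E_{o\sim\pi(\cdot\mid q)}\,r_k(q,o).$$

We write $J(\theta)$ for $J(\pi_\theta)$.

A *group* consists of a uniformly random client, a prompt from that client, and $G\ge2$ independent rollouts $o_i\sim\pi_\theta(\cdot\mid q)$. Let $r_i$ be their rewards, $\mu$ the mean reward, and $\sigma=\sqrt{\mu(1-\mu)}$. The group's gradient is

$$\frac1G\sum_{i=1}^G A_i\nabla\ln\pi_\theta(o_i\mid q),\qquad A_i=\frac{r_i-\mu}{\sigma},\tag{1}$$

with $A_i=0$ if $\sigma=0$. *Centralized GRPO* averages (1) over $B$ fresh groups to obtain $g_t$, and sets $\theta_{t+1}=\theta_t+\eta g_t$ for $T$ steps. It uses $N=TBG$ rollouts. This is the on-policy update with no KL penalty or length normalization.

### 2.2 Federated Learning

An *$(R,C)$-protocol* has $R$ rounds. In each round all clients simultaneously send $C$ bits, and the server forwards these messages to everyone. A message may be any function of the sender's entire input $(\mathcal D_k,r_k)$, the earlier messages, and shared or private random coins. The server computes its output from the messages and coins.

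The model allows any local optimizer, aggregation weights, calibration rule or compressor. In particular it contains FedAvg and Fed-GRPO.

## 3 Analysis on Federated GRPO Training

Let $\Gamma$ bound the norm of the score $\nabla\ln\pi_\theta$. Define the *normalized step* $\gamma=\eta\Gamma^2$ and the *training length* $\tau=\gamma T$. Three observations underlie the results.

**Observation 1: GRPO cannot travel far.** Its expected update is the gradient of a bounded function. The squared gradient norms therefore have a bounded weighted sum. By Cauchy–Schwarz, the drift covers distance only $O(\sqrt\tau/\Gamma)$.

**Observation 2: One batch of verified rollouts serves a whole ball.** If $\|\theta-\bar\theta\|\le1/\Gamma$, then

$$\pi_\theta(o\mid q)\le e\,\pi_{\bar\theta}(o\mid q).\tag{2}$$

Rollouts drawn at $\bar\theta$ can thus be converted into rollouts at $\theta$ without contacting a verifier. *This suggests spending one round per ball.*

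**Observation 3: A client need not know which of its verdicts will matter.** Suppose each difficulty level is unlocked by a key that the clients can learn only together at the previous level. Each verifier also accepts rare decoy keys. GRPO almost never samples a decoy, but a client inspecting its own verifier sees more candidates than it can report. *This forces one round per level*, while centralized GRPO passes $\tilde\Omega(\sqrt\tau)$ levels.

## 4 Methodology

### 4.1 Exact Replay

A round of Replay-GRPO begins at an anchor $\bar\theta$, the current iterate. The clients prepare fresh prompts for the next $h$ steps. For each rollout those steps require, the owner of the prompt draws and verifies $m$ candidates from $\pi_{\bar\theta}$, where

$$h=\left\lceil\frac{T}{1+\sqrt\tau}\right\rceil,\qquad m=\lceil e\ln(2N)\rceil.$$

The server then runs GRPO. To obtain a rollout at $\theta$, it scans the candidates and accepts each with probability

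$$\frac{\pi_\theta(o\mid q)}{e\,\pi_{\bar\theta}(o\mid q)},\tag{3}$$

keeping the first one accepted. The round ends when the prepared steps run out, when $\theta$ leaves the ball of radius $1/\Gamma$, or when some rollout has no accepted candidate. Appendix A gives the pseudocode.

The server sees the sampled prompts in this protocol. If the prompt distributions are public, shared coins can generate all prompts and candidates, and the clients upload only reward bits.

### 4.2 Private Surrogates

To protect the samples, each client instead draws fresh records $\zeta=(q,o,r)$ at the anchor. The vector

$$u_\theta(\zeta)=r\,\frac{\nabla\pi_\theta(o\mid q)}{\pi_{\bar\theta}(o\mid q)}\tag{4}$$

has mean $\nabla J_k(\theta)$. The client uses the exponential mechanism to release a *synthetic* dataset that preserves the average of (4) throughout the ball. The server averages the resulting vector fields. It follows the average for distance $1/\Gamma$, and stops for good if its norm falls to $\epsilon/2$.

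## 5 Convergence Analysis

The first assumption is customary for policy gradient methods (Papini et al., 2018). The second is the usual step size range for nonconvex stochastic gradient descent. We assume no similarity between clients.

**Assumption 1** (Bounded score). For all $\theta,q,o$, we have $\|\nabla\ln\pi_\theta(o\mid q)\|\le\Gamma$ and $\|\nabla^2\ln\pi_\theta(o\mid q)\|_{\rm op}\le\Gamma^2$.

**Assumption 2** (Step size). $\gamma\le\min\{1/4,\sqrt{B/T}\}$.

**Theorem 1.** *Under Assumptions 1 and 2, the iterates $(\theta_0,\dots,\theta_T)$ of Replay-GRPO have exactly the law of centralized GRPO. In expectation the protocol uses at most $15\sqrt\tau+19$ rounds and $O(N\log N)$ verifier calls.*

The number of rounds is therefore $O(\min\{T^{1/2},(BT)^{1/4}\})$. Any guarantee for the centralized run, including one for final accuracy, transfers unchanged.

**Theorem 2.** *Let Assumption 1 hold, and let $0<\epsilon\le\Gamma$ and $\alpha>0$. There is a protocol with at most $3\Gamma/\epsilon+1$ rounds that, with probability at least $0.99$, returns $\theta$ satisfying*

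$$\|\nabla J(\theta)\|\le\epsilon,\qquad J(\theta)\ge J(\theta_0).$$

*Its transcript is $\alpha$-differentially private with respect to each sampled record. Its message length and number of rollouts are polynomial in $d$, $K$, $\Gamma/\epsilon$, $1/\alpha$ and the bit length of a record.*

Neither round bound can be improved beyond logarithmic factors.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) (Accuracy.) Fix an even $K$, any $G\ge2$, any $B,T,C\ge1$, and $\gamma\le1/4$. Suppose*

$$1\le R\le\frac{c\sqrt\tau}{\log^3(2KNC)}.$$

*There is a log-linear policy family satisfying Assumption 1, and a distribution over instances, such that centralized GRPO attains $\mathbb E J(\theta_T)\ge0.99$, while the output $\hat\pi$ of every $(R,C)$-protocol satisfies*

$$\mathbb E J(\hat\pi)\le 4/K+0.01.$$

*The output may be any policy, inside or outside the family.*

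*(b) (Stationarity.) Let $\Gamma/\epsilon\ge2$ and $\lambda=\log(2C\Gamma/\epsilon)$, and suppose $1\le R\le c\,\Gamma/(\epsilon\lambda^3)$. There is a distribution over instances with $O(\lambda)$ clients, satisfying Assumption 1, on which every $(R,C)$-protocol has probability at most $0.01$ of returning $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$ and $J(\theta)\ge J(\theta_0)-0.1$.*

The reward condition in (b) excludes policies that are stationary because they are confidently wrong. Part (a) has three further consequences.

- **Few rounds require exponential messages.** For fixed $K$ and $R$ at most a small multiple of $d/\log d$, centralized GRPO solves the hard instance with $\mathrm{poly}(d)$ rollouts. Exceeding accuracy $4/K+0.01$ in $R$ rounds takes $2^{\Omega(d/R)}$ bits (Appendix E).
- **Unlimited bandwidth does not help with black-box verifiers.** The prompt distributions in the hard instance are public. If a client makes at most $C$ verifier calls per round, its reward bits and coins determine anything it could send. The same lower bound therefore applies.
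- **A common verifier does not help.** Append the client index to each prompt and let the policy family ignore it. There is then one verifier, and the bound holds for every protocol that outputs model weights.

The last theorem concerns the smoothness assumption under which FL methods, including Fed-GRPO, are usually analyzed. Here client $k$ knows an entire function $f_k$, and $f=\frac1K\sum_kf_k$.

**Theorem 4.** *For every integer $s\ge1$ there is $c_s>0$ for which the following holds. Let $X=\Delta L^{1/s}\epsilon^{-(s+1)/s}\ge2$ and $\lambda=\log(2CX)$, and suppose $1\le R\le c_sX/\lambda^5$. There is a distribution over $O(\lambda)$ functions $f_k$, each with bounded gradient and $L$-Lipschitz $s$-th derivative, and with $f(0)-\inf f\le\Delta$, on which every $(R,C)$-protocol finds a point with $\|\nabla f\|\le\epsilon$ with probability at most $0.01$.*

For $s=1$ this is $\tilde\Omega(L\Delta/\epsilon^2)$, the cost of gradient descent with one step per round. For larger $s$ it matches the iteration count of Birgin et al. (2017). No fixed order of smoothness yields the $1/\epsilon$ rate of Theorem 2.

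## 6 Related Work

Federated GRPO methods include Fed-GRPO (Guo et al., 2026), FGRPO (Chen et al., 2026), PubSwap (Nayak et al., 2026), and the reward-exchanging method of Zhu et al. (2026). The $\epsilon^{-2}$ round bounds of Wang et al. (2024) and Yue et al. (2024) use model-sized messages. Our protocols may use larger polynomial messages.

The lower bounds of Arjevani and Shamir (2015) for multiple rounds, of Patel et al. (2022), and of Salgia and Chi (2024) restrict the form of the algorithm. Those of Carmon et al. (2020) and Zhou et al. (2025) assume local oracle access. Huang et al. (2022) and Barnea et al. (2026) bound the number of data collection phases in an unknown Markov decision process. Our clients know their inputs in full and may compute anything.

Several ingredients come from earlier work. Reusing samples within a trust region follows Schulman et al. (2015), Metelli et al. (2018) and Carmon et al. (2023). Exact correction of stale samples resembles speculative decoding (Leviathan et al., 2023). The objective in Lemma 1 was identified by Davis and Recht (2025), and the private synthetic data step is due to Blum et al. (2008).

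The lower bounds draw on pointer chasing (Nisan and Wigderson, 1993), entropy deficiency arguments (Göös et al., 2017), paths embedded in communication problems (Babichenko et al., 2019), and the monotone chain of Carmon et al. (2020). What we add is a sparse decoy construction that hides such a chain from every client while leaving the GRPO dynamics intact.

## 7 Conclusion

With polynomial messages, the worst-case round complexity of matching centralized GRPO is $\tilde\Theta(\sqrt\tau)$, and that of reaching stationarity is $\tilde\Theta(\Gamma/\epsilon)$. The difference from supervised FL proposed by Guo et al. holds for every protocol.

The results have limits. Replay-GRPO is computationally efficient but reveals sampled prompts. The private protocol may need exponential local computation. The lower bounds use verifiers polynomially larger than a message; some such condition is necessary, since a short verifier can be uploaded. It remains open whether an efficient protocol with model-sized messages attains the optimal number of rounds.

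## Appendix A: Replay-GRPO Algorithm

Start with $t=0$ and repeat the following round while $t<T$.

1. Set $\bar\theta=\theta_t$. Shared coins assign each of the $B$ groups in each of $h$ batches to a uniformly random client.
2. For each assigned group, the client draws a prompt and $G$ lists of $m$ independent candidates from $\pi_{\bar\theta}$. It uploads them with their rewards.
3. The server processes the batches in order:
   - If $t=T$ or $\|\theta_t-\bar\theta\|>1/\Gamma$, end the round.
   - Apply (3) at $\theta_t$ to each list. If some list has no accepted candidate, end the round.
   - Compute $g_t$ from the first accepted candidates, set $\theta_{t+1}=\theta_t+\eta g_t$, and increase $t$.
4. Discard all remaining data from the round.

## Appendix B: Proof of Theorem 1

In Appendices B and C we rescale $\theta$ so that $\Gamma=1$. Then $\eta=\gamma$.

**Lemma 1.** *There is a $4$-smooth $F:\mathbb R^d\to[0,4]$ with $\mathbb E[g_t\mid\theta_t]=\nabla F(\theta_t)$ and $\mathbb E\|g_t-\nabla F(\theta_t)\|^2\le1/B$.*

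*Proof.* Fix a client and a prompt, with success probability $p=p(\theta)$. If $p$ is identically $0$ or $1$, then (1) vanishes. Otherwise put

$$a=\nabla\ln\frac p{1-p},\qquad v(p)=\mathbb E\sigma.$$

A successful rollout has conditional mean score $\nabla\ln p$, and a failed one has $\nabla\ln(1-p)$. The positive advantages sum to $G\sigma$ and the negative ones to $-G\sigma$. So (1) has norm at most $2\sigma\le1$, which gives the variance bound. Its mean is

$$v(p)\,a=\nabla\psi(p),\qquad \psi(p)=\int_0^p\frac{v(x)}{x(1-x)}\,dx.\tag{5}$$

Jensen's inequality gives $v(p)\le\sqrt{p(1-p)}$, so $0\le\psi\le4$. Let $F$ be the average of $\psi(p)$ over clients and prompts.

The Hessian of $\psi(p)$ is $p(1-p)v'(p)\,aa^\top+v(p)\nabla a$, and $\|a\|\le2$. Each of $\nabla^2\ln p$ and $\nabla^2\ln(1-p)$ is a conditional mean of $\nabla^2\ln\pi_\theta$ plus a conditional covariance of the score. Their spectra lie in $[-1,2]$, so $\|\nabla a\|\le3$.

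Since $|\sigma-\sqrt{p(1-p)}|\le|\mu-p|/\sqrt{p(1-p)}$, we have $\operatorname{Var}\sigma\le1/G$. Differentiating the binomial law gives

$$p(1-p)|v'(p)|=|\operatorname{Cov}(\sigma,G\mu)|\le\sqrt{p(1-p)}\le\tfrac12.$$

The Hessian therefore has norm at most $2+3/2\le4$. ∎

**Exactness.** Whether a batch is processed depends only on earlier batches. By (2), the quantity (3) is a probability. A candidate equals $o$ and is accepted with probability $\pi_{\theta_t}(o\mid q)/e$. Hence a list fails with probability $(1-1/e)^m\le1/(2N)$, whatever the prompt and the iterate. Given success, it returns a sample from $\pi_{\theta_t}(\cdot\mid q)$. The lists are independent given the prompts. A completed step thus has exactly the centralized transition law.

**Rounds.** An attempted step fails with probability at most $1/(2T)$. The expected number of failures before $T$ steps are completed is therefore at most $1$. At most $T/h\le1+\sqrt\tau$ rounds complete all $h$ batches. It remains to count exits from the ball.

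By Lemma 1 and $\eta\le1/4$,

$$\mathbb EF(\theta_{t+1})\ge\mathbb EF(\theta_t)+\frac\eta2\mathbb E\|\nabla F(\theta_t)\|^2-\frac{2\eta^2}B.$$

Summing and using $\eta^2T\le B$ gives $\eta\sum_t\mathbb E\|\nabla F(\theta_t)\|^2\le12$. By Cauchy–Schwarz,

$$\eta\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|\le\sqrt{12\tau}.\tag{6}$$

Let $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which the iterate is more than $1/2$ from $\theta_{t_i}$. Let $Z$ count these times in $[1,T]$. A round that starts at time $t$ and exits at time $t'$ must have some $t_i\in(t,t']$. So there are at most $Z$ exits.

Let $M_i$ be the sum of $\eta(g_t-\nabla F(\theta_t))$ over $t_i\le t<\min\{t_{i+1},T\}$. The $t_i$ are stopping times, so orthogonality of martingale increments gives $\sum_i\mathbb E\|M_i\|^2\le\eta^2T/B\le1$. On each completed segment, either $\|M_i\|>1/4$ or the sum of $\eta\|\nabla F(\theta_t)\|$ exceeds $1/4$. By (6),

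$$\mathbb EZ\le4\sqrt{12\tau}+16\le14\sqrt\tau+16.$$

Adding the failures, the full rounds and the final round gives $15\sqrt\tau+19$. Each round uses $hBGm$ verifier calls. Since $\tau\le T/4$, the expected total is $O(N\log N)$. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal X$ be the set of all possible records. Put $R=\lfloor3/\epsilon\rfloor+1$ and $\delta=1/(200KR)$. On the unit ball around the anchor, $u_\theta(\zeta)$ has norm at most $e$ and is $2e$-Lipschitz in $\theta$. For distributions or datasets $S,S'$ on $\mathcal X$, define

$$\operatorname{err}(S,S')=\sup_{\|\theta-\bar\theta\|\le1}\|\mathbb E_Su_\theta-\mathbb E_{S'}u_\theta\|.$$

We use two standard facts.

- The mean of $M$ i.i.d. vectors of norm at most $e$ deviates from its expectation by more than $x$ with probability at most $2\exp(-Mx^2/(8e^2))$ (Pinelis, 1994).
- Suppose a loss on a finite set $\mathcal Y$ changes by at most $\beta$ when one record is replaced. Sampling with probability proportional to $\exp(-\alpha\,\mathrm{loss}/(2\beta))$ is $\alpha$-differentially private. With probability at least $1-\delta$, the sampled loss is within $(2\beta/\alpha)\ln(|\mathcal Y|/\delta)$ of the minimum (McSherry and Talwar, 2007).

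Apply the first fact on an $\epsilon/(256e)$-net of the ball. It yields

$$M=O\big(\epsilon^{-2}(d\ln(2/\epsilon)+\ln(1/\delta))\big)$$

such that $M$ or more samples from any distribution have error at most $\epsilon/32$ with probability at least $1-\delta$.

Each client draws a dataset $S$ of $M'\ge M$ fresh records. It releases $S'\in\mathcal X^M$ using the loss $\operatorname{err}(S,S')$, whose sensitivity is $2e/M'$. Resampling from $S$ shows that the minimum loss is at most $\epsilon/32$. Choose $M'$ so that

$$\frac{4e}{\alpha M'}\big(M\ln|\mathcal X|+\ln(1/\delta)\big)\le\frac\epsilon{32}.$$

Each record is used in one release, so the transcript is $\alpha$-differentially private. By a union bound, with probability at least $0.99$ the averaged field $\hat u$ satisfies $\|\hat u-\nabla J\|\le\epsilon/8$ on the ball in every round.

The server follows $\dot\theta=\hat u/\|\hat u\|$ for unit time, and outputs the current point as soon as $\|\hat u\|\le\epsilon/2$. While it moves,

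$$\frac{d}{dt}J(\theta)\ge\|\hat u\|-\frac\epsilon8\ge\frac{3\epsilon}8.$$

Since $0\le J\le1$, it stops within $R$ rounds. At that point $\|\nabla J\|\le5\epsilon/8$, and $J$ has never decreased. ∎

## Appendix D: The Hard Instance

Fix $n\ge R$ levels, an even $K$, and a multiple $\ell$ of $10$ such that

$$\ell\ge40\log_2(1000KnC).\tag{7}$$

Put $\rho=2^{-2\ell/5}$. Let $I_k$ be the first half of $[\ell]$ for odd $k$ and the second half for even $k$.

**Keys and tables.** Set $z_0=0$ and draw keys $z_1,\dots,z_n$ independently and uniformly from $\{0,1\}^\ell$. For $0\le j<n$, client $k$ holds a table

$$Y^k_j:\{0,1\}^\ell\to\{0,1\}^{I_k}\cup\{\bot\}.$$

The true key of a level points to the client's half of the next key:

$$Y^k_j(z_j)=z_{j+1}|_{I_k}.\tag{8}$$

All other entries are independent. Each equals $\bot$ with probability $1-\rho$ and is otherwise uniform. An address $x\ne z_j$ with $Y^k_j(x)\ne\bot$ is a *decoy* of client $k$ at level $j$. Clients receive their tables but not the keys.

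**Prompts and verifiers.** Client $k$ draws prompts $(j,i)$ uniformly with $0\le j<n$ and $i\in I_k$. A response is a pair $(x,w)\in\{0,1\}^\ell\times\{0,1\}$. It is accepted if $Y^k_j(x)\ne\bot$ and bit $i$ of that entry equals $w$. At level $0$ the address is fixed to $z_0$, and the response is $w$ alone.

**Policy.** There are $d=n\ell$ logits $\theta_{j,i}$, for $j\in[n]$ and $i\in[\ell]$, all initially zero. On prompt $(j,i)$ the policy draws the bits of $x$ independently with logits $\theta_{j,\cdot}$, and draws $w$ independently with logit $\theta_{j+1,i}$. Assumption 1 holds with $\Gamma^2=\ell+1$.

For a coordinate $a=(j,i)$, let $y_a=(2z_{j,i}-1)\theta_a$. Then $p_a=1/(1+e^{-y_a})$ is the probability of drawing the correct key bit.

Let $\mathcal E$ be the event that no address is a decoy of three clients at the same level. By (7),

$$\Pr(\mathcal E^c)\le n2^\ell K^3\rho^3\le10^{-5}.$$

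Each prompt has weight $1/(n\ell)$ in $J$ and belongs to $K/2$ clients. On $\mathcal E$, a response with the wrong address earns average reward at most $4/K$ from those clients.

**Lemma 2** (One key per round). *For every $(R,C)$-protocol with its coins fixed, the joint law $\mathbb P$ of the keys and the transcript is within total variation $10^{-5}$ of a law $\mathbb Q$ under which $z_{R+1},\dots,z_n$ are uniform and independent of the transcript.*

*Proof.* Let $\nu$ be the law of one client's tables when no entry is planted. Under $\nu$, each constraint (8) has probability $\kappa=\rho2^{-\ell/2}$, and the $n$ constraints are independent. Regard messages after round $R$ as empty.

Given keys and a transcript, let $S_{k,j}$ be the set of inputs of client $k$ that satisfy (8) at levels below $j$ and produce its recorded messages in rounds $1,\dots,j$. Let $S'_{k,j}$ be the subset that also satisfies (8) at level $j$. Thus $S_{k,j}\supseteq S'_{k,j}\supseteq S_{k,j+1}$.

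*Step 1: the comparison law.* Under $\mathbb Q$, draw the keys uniformly. In round $j+1$, each client independently draws a fresh input from $\nu(\cdot\mid S'_{k,j})$ and sends the message that this input prescribes. If the set is empty, it sends zeros. The transcript is generated from $z_1,\dots,z_R$ alone, so $\mathbb Q$ has the required independence.

Define

$$\Lambda_{k,j}=\nu(S'_{k,j}\mid S_{k,j})/\kappa,$$

with $\Lambda_{k,j}=1$ when $S_{k,j}$ is empty. Given the keys, a transcript has $\mathbb P$-probability $\prod_k\nu(S_{k,n})/\kappa^n$. If no set is empty, its $\mathbb Q$-probability is $\prod_{k,j}\nu(S_{k,j+1}\mid S'_{k,j})$. Telescoping gives

$$\mathbb P/\mathbb Q=\prod_{k,j}\Lambda_{k,j}$$

on the support of $\mathbb Q$. If a set becomes empty there, both sides are zero.

Let $\mathcal G_{k,j}$ be the event that $\Lambda_{k,j'}\ge1/2$ for all $j'<j$. Then

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\prod_{k,j}\Lambda_{k,j}\Big)_+\le2\sum_{k,j}\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal G_{k,j}}(1-\Lambda_{k,j})_+\big].\tag{9}$$

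The inequality holds pointwise. If some factor is below $1/2$, the first such factor of that client contributes at least $1$ on the right. Otherwise all indicators equal $1$, and $(1-\prod\Lambda)_+\le\sum(1-\Lambda)_+$.

*Step 2: each client has revealed little.* On $\mathcal G_{k,j}$, put

$$D_{k,j}=\ln\frac{\kappa^j}{\nu(S_{k,j})}=\sum_{j'<j}\left[\ln\frac1{\Lambda_{k,j'}}+\ln\frac1{\nu(S_{k,j'+1}\mid S'_{k,j'})}\right].$$

In each summand, the first term is at most $\ln2$. The second is nonnegative, and its conditional mean is the entropy of a $C$-bit message. Hence

$$\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G_{k,j}}D_{k,j}]\le2nC.\tag{10}$$

Let $\nu_0$ be the unplanted law of one entry, and let $\nu_x$ be the law of $Y^k_j(x)$ under $\nu(\cdot\mid S_{k,j})$. Conditioning $\nu$ on the constraints below level $j$ leaves table $j$ with i.i.d. entries of law $\nu_0$. Conditioning further on $S_{k,j}$ costs relative entropy exactly $D_{k,j}$. Superadditivity of relative entropy against a product measure gives

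$$\sum_x\mathrm{KL}(\nu_x\|\nu_0)\le D_{k,j}.\tag{11}$$

*Step 3: the next address is unpredictable.* We have $\Lambda_{k,0}=1$. For $j\ge1$, condition on the keys $z_1,\dots,z_{j-1}$, the half $z_j|_{I_k}$, all messages before round $j$, and client $k$'s message in round $j$. These determine $S_{k,j}$ and $\mathcal G_{k,j}$.

Under $\mathbb Q$, none of them depends on the other half of $z_j$ or on $z_{j+1}$. So $x=z_j$ is uniform over $2^{\ell/2}$ addresses, and $\xi=z_{j+1}|_{I_k}$ is independently uniform. Moreover $\Lambda_{k,j}=\nu_x(\xi)/\kappa$ and $\nu_0(\xi)=\kappa$. Using $\sum_\xi(\sqrt{\nu_x(\xi)}-\sqrt{\nu_0(\xi)})^2\le\mathrm{KL}(\nu_x\|\nu_0)$ and (11), the conditional mean of $(1-\sqrt{\Lambda_{k,j}})^2$ is at most

$$\frac{2^{-\ell}}{\kappa}D_{k,j}=2^{-\ell/10}D_{k,j}.$$

Finally, $(1-\Lambda)_+\le2|1-\sqrt\Lambda|$. Combining (9), (10) and Cauchy–Schwarz,

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le4Kn\sqrt{2nC}\,2^{-\ell/20}\le10^{-5},$$

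where the last step uses (7). ∎

All bounds below hold for each fixed value of the coins, and hence for randomized protocols.

## Appendix E: Proof of Theorem 3

### E.1 Accuracy

Take $n=400R$ and $\ell=10\lceil4\log_2(1000KNC)\rceil$. For small $c$ we have $n\le N$, so (7) holds and $N\rho\le10^{-3}$.

**Federated protocols fail.** On $\mathcal E$,

$$J(\hat\pi)\le\frac4K+\frac1{n\ell}\sum_{j,i}\hat\pi\big(x=z_j\mid(j,i)\big).$$

Under $\mathbb Q$, each summand with $j>R$ has mean $2^{-\ell}$. By Lemma 2,

$$\mathbb EJ(\hat\pi)\le\frac4K+\frac{R+1}n+2^{-\ell}+2\cdot10^{-5}\le\frac4K+0.01.$$

**Centralized GRPO succeeds.** Consider the *clean* run, in which all decoys are rejected. It is independent of the unplanted entries, so it samples a decoy with probability at most $N\rho\le10^{-3}$. Otherwise it coincides with the actual run.

In the clean run every $y_a$ is nondecreasing. Indeed, the advantages sum to zero, so a group involving coordinate $a$ contributes

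$$\frac1G\sum_{i=1}^GA_i\,\mathbf 1\{\text{bit }a\text{ is correct in }o_i\}$$

in the direction of $y_a$. Every rollout with positive advantage has this bit correct. The contribution therefore lies in $[0,\sigma]$. In particular, $y_a$ grows by less than $1$ per step.

Put $b=\ln(1000(\ell+1))$, and call $a$ *finished* if $y_a\ge b$. Suppose $a=(j+1,i)$ is an unfinished coordinate of lowest level. Then the policy draws $z_j$ with probability at least $0.999$. Also $p_a\ge1/2$ and $1-p_a\ge e^{-b}/2$.

Let $P\ge0.999/2$ be the clean success probability on prompt $(j,i)$. Since $\sigma\le1/2$,

$$v(P)\ge2\,\mathbb E\sigma^2=2(1-1/G)P(1-P)\ge P(1-P).$$

By (5), a group on this prompt has mean contribution

$$v(P)\frac{1-p_a}{1-P}\ge P(1-p_a)\ge\frac{e^{-b}}5.$$

Consider $\Phi=\sum_a\min\{y_a,b+1\}$, which lies in $[0,n\ell(b+1)]$. It never decreases. While some coordinate is unfinished, its expected increase per step is at least $\eta e^{-b}/(5n\ell)$. Since $\eta T=\tau/(\ell+1)$,

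$$\Pr(\text{some coordinate is unfinished at time }T)\le\frac{5n^2\ell^2(b+1)e^b}{\eta T}=O\!\left(\frac{n^2\ell^5}{\tau}\right).\tag{12}$$

This is at most $10^{-3}$ for small $c$. When all coordinates are finished, $J\ge0.999$. Hence $\mathbb EJ(\theta_T)\ge0.999\cdot0.998\ge0.99$. ∎

For the exponential consequence, keep $n=400R$ and let $\ell$ be any multiple of $10$ exceeding a large constant times $\log(Kn)$. With $G=2$, $B=1$ and $\gamma=1/4$, the bound (12) is small for some $T=\mathrm{poly}(d)$, and $N\rho\le10^{-3}$ still holds. Condition (7) allows every $C\le2^{\ell/40}/(1000Kn)=2^{\Omega(d/R)}$.

### E.2 Stationarity

Now take $n=R+1$ and $K=16(\ell+1)$, and choose $\ell=O(\lambda)$ satisfying (7). Reset $b=\ln(2\ell)$, and again call $a$ finished if $y_a\ge b$. If every coordinate of $\theta$ is finished, its signs reveal $z_n$. By Lemma 2,

$$\Pr(\mathcal E\text{ fails, or every output coordinate is finished})\le2^{-\ell}+2\cdot10^{-5}<0.01.\tag{13}$$

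Fix a convex $C^\infty$ function $\phi$ that vanishes on $(-\infty,0]$, is affine on $[1,\infty)$, and has $\phi(1)=1$. Define the public penalty

$$U(\theta)=\sum_a\phi(|\theta_a|-b).$$

**Lemma 3.** *On $\mathcal E$, let $a$ be an unfinished coordinate of lowest level. Then*

$$\frac{\partial J}{\partial y_a}\ge\frac{p_a(1-p_a)}{4n\ell},\qquad\frac{\partial U}{\partial y_a}\le0.$$

*If also $y_a\ge-b-1$, then $\partial J/\partial y_a>1/(100n\ell^2)$.*

*Proof.* Write $a=(j+1,i)$, and split $J$ into the reward from true addresses and the reward from decoys.

Every term of the first part is nondecreasing in $y_a$. The policy draws $z_j$ with probability at least $1-\ell e^{-b}=1/2$. So prompt $(j,i)$ contributes at least $p_a(1-p_a)/(2n\ell)$ to the derivative.

Coordinate $a$ affects at most $\ell+1$ prompts. On each, the decoy reward is the expectation of a function with values in $[0,4/K]$. The derivative of the second part therefore has absolute value at most

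$$\frac{\ell+1}{n\ell}\cdot\frac4K\,p_a(1-p_a)=\frac{p_a(1-p_a)}{4n\ell}.$$

The claim about $U$ follows from $y_a<b$. Finally, $|y_a|\le b+1$ gives $p_a(1-p_a)\ge1/(8e\ell)$, and $32e<100$. ∎

Give every client one additional prompt, drawn with probability $0.9$. It has two responses. The accepted one has policy probability $\omega=1/(2+2U)$. The new accuracy is

$$\tilde J=0.9\,\omega+0.1\,J.$$

Since $\phi'^2\le2\|\phi''\|_\infty\phi$, we have $\|\nabla U\|^2=O(U)$, and clearly $\|\nabla^2U\|=O(1)$. So $\ln\omega$ and $\ln(1-\omega)$ have bounded first and second derivatives. Assumption 1 holds with some $\Gamma_0=O(\sqrt\ell)$.

Suppose $\tilde J(\theta)\ge\tilde J(0)-0.1$. As $\tilde J(0)\ge0.45$, this forces $\omega>1/4$. Hence $U<1$ and every $|y_a|<b+1$. Outside the event in (13), Lemma 3 gives

$$\|\nabla\tilde J(\theta)\|>\frac1{1000n\ell^2}.$$

Rescale the parameters so that $\Gamma_0$ becomes $\Gamma$. The bound becomes $\Gamma/(1000n\ell^2\Gamma_0)$, which exceeds $\epsilon$ for small $c$. ∎

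## Appendix F: Proof of Theorem 4

Use the instance of Appendix E.2 without the additional prompt, with $\ell=O(\lambda)$ for the present $\lambda$. Set

$$f_k=U-n\ell J_k.$$

Client $k$ can compute $f_k$ from its tables, so (13) applies. Each $f_k$ has bounded gradient, and $f(0)-\inf f\le n\ell$.

Outside the event in (13), let $a$ be an unfinished output coordinate of lowest level. If $y_a\ge-b-1$, Lemma 3 gives $\partial f/\partial y_a<-1/(100\ell)$. Otherwise $\partial U/\partial y_a\le-1$ and $\partial J/\partial y_a\ge0$. In both cases $\|\nabla f\|>1/(100\ell)$.

The success probability on one prompt depends on a set $V$ of at most $\ell+1$ coordinates. Its partial derivatives of order $s+1$ are $O_s(1)$. Its derivative of that order along a unit vector $u$ is therefore

$$O_s(\|u_V\|_1^{s+1})=O_s\big(\ell^{(s+1)/2}\|u_V\|_2^2\big).$$

Each coordinate lies in at most $\ell+1$ such sets. The derivative tensor of $U$ of order $s+1$ is diagonal with b
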